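\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{c_{\mathcal{M}}}
\newcommand{\rout}{r_{\mathrm{out}}}
\newcommand{\norm}[1]{\|#1\|_\infty}

\title{A One-Stage Finite-Sample Analysis of\\ Quantile Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile temporal-difference learning (QTD) estimates return distributions by a discontinuous recursion whose mean is close to linear only near the target. Cheng, Li, Peng and Zhang proved a global high-probability bound for the last iterate of synchronous tabular QTD with nonincreasing step sizes. Their proof has a global stage, based on a smoothed maximum, and a local stage that begins at a random entrance time. We give a short, elementary proof in one stage. Each sampled update is dominated, on every sample path, by an update that uses the same sample and is evaluated near the target. One induction then bounds the error by a deterministic sequence plus a linear noise process, whose exponential moments follow from H\"older's inequality. The argument needs no Lyapunov function, stopping time or martingale concentration theorem. It recovers the theorem with its stated constants, under weaker burn-in conditions.
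\end{abstract}

\noindent\textbf{Keywords:} distributional reinforcement learning; quantile temporal-difference learning; last-iterate bounds; pathwise comparison.

\section{Introduction}

Distributional reinforcement learning evaluates a policy through the law of its discounted return \cite{bdr}. Quantile temporal-difference learning (QTD) stores $m$ quantile estimates at each state. It adjusts each one according to the fraction of sampled Bellman targets that fall below it \cite{dabney}.

Rowland et al.\ \cite{rowland} proved that tabular QTD converges almost surely. Cheng, Li, Peng and Zhang \cite[Theorem~3.1]{clpz} then obtained a finite-sample bound. After a burn-in, the error of the last iterate is at most an exponentially decaying term plus a fluctuation proportional to the square root of the step size. The fluctuation depends on $m$ only through a logarithm.

Their proof has two stages. The first establishes a drift inequality for a log-sum-exp potential and uses the Azuma--Hoeffding inequality to reach a small ball around the target. The second restarts at the entrance time, linearizes, applies Freedman's inequality to a stopped sum weighted by matrix products, and rules out an exit from the ball. It is natural to ask: \emph{does the global theorem need a separate global analysis?}

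We show that it does not. The difficulty is that neither the linearization nor the sharp variance bound holds at an iterate far from the target. We therefore never apply them at the iterate. Consider a coordinatewise upper barrier for the error. A coordinate well below the barrier cannot cross it in one step. A coordinate close to the barrier is pushed down at least as hard as it would be, \emph{by the same sample}, at a point near the target. The barrier can thus be driven by the update at that point, where the local estimates hold from the start.

The paper makes three contributions.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item A deterministic one-step comparison (Lemma~\ref{lem:comparison}) replaces the whole global stage and the restart at a random time.
\item A one-step induction on exponential moments (Lemma~\ref{lem:noise}) replaces the matrix products, the telescoping variance estimate and Freedman's inequality.
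\item The resulting theorem contains \cite[Theorem~3.1]{clpz} with its constants. Its first burn-in condition involves neither the squared step sizes nor the confidence level, and its error bound has no term linear in the step size.
\end{enumerate}

\paragraph{Related work.}
The closest work is \cite{clpz}. The local radius and the estimates in Lemma~\ref{lem:basic} come from that paper and are reproved here. They include its key observation that the noise variance of a coordinate is controlled by the restoring drift of that coordinate. Monotonicity of the \emph{mean} update is used in both \cite{rowland} and \cite{clpz}. A sequel \cite{sequel} obtains minimax rates, up to logarithms, for a variant with rank-dependent step sizes. It compares the recursion with truncated scores and with data-dependent arrays, and its proof again begins with entrance into a neighborhood. See \cite[Section~1.2]{sequel} for an account of Wang's bounds in expectation, and \cite{cpz} for model-based estimation.

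Bounding an iterate by a deterministic sequence plus an auxiliary noise recursion is a classical method for $Q$-learning \cite{tsitsiklis,wainwright}, and it appears in the local stage of \cite{clpz}. Chandak \cite{chandak} combines it with truncation of the noise on good events to analyze contractive recursions without smoothing the norm. Induction on moment generating functions is also a standard tool for random recursions; see, for example, \cite{hw}. The step specific to our proof is to drive the auxiliary recursion by the sampled update at a point other than the iterate.

\paragraph{Paper organization.}
Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} proves the main theorem. The appendix verifies Lemma~\ref{lem:basic} and derives the corollaries.

\section{Problem Setup}\label{sec:setup}

The setting and assumptions are those of \cite{clpz}. Inequalities between vectors or matrices are entrywise, $\one$ is the all-ones vector, and $\ind\{\cdot\}$ is an indicator.

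\subsection{Distributional policy evaluation}

A Markov decision process has a finite state set $\cS$, a finite action set, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. The reward at $(s,a)$ lies in $[0,1]$ and has distribution function $F_{s,a}$. For a fixed policy $\pi$, a \emph{transition from $s$} consists of an action $a\sim\pi(\cdot\mid s)$ and, independently given $a$, a reward $r\sim F_{s,a}$ and a state $s'\sim P(\cdot\mid s,a)$.

Let $[m]=\{1,\dots,m\}$ and $\tau_i=(2i-1)/(2m)$. For $\theta\in\mathbb{R}^{\cS\times[m]}$, the Bellman target at $s$ is $r+\gamma\theta(s',j)$, where $j$ is uniform on $[m]$ and independent of the transition. Its distribution function is
\[
H_{s,\theta}(x)=\E\,F_{s,a}\bigl(x-\gamma\theta(s',j)\bigr).
\]
The quantile-projected Bellman operator replaces each $\theta(s,i)$ by $\inf\{x:H_{s,\theta}(x)\ge\tau_i\}$. It is a $\gamma$-contraction in the maximum norm \cite[Proposition~4.15 and Lemma~5.25]{bdr}, and it maps $[0,(1-\gamma)^{-1}]^{\cS\times[m]}$ into itself. Its unique fixed point $\theta_m$ therefore lies in this box. This fixed point is the target of QTD.

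\subsection{Synchronous QTD}

Let $(\alpha_t)_{t\ge0}$ be a deterministic nonincreasing sequence of positive numbers. Iteration $t+1$ draws one transition from every state, independently of the past. If $(r_s,s'_s)$ are the reward and successor drawn from $s$ in this iteration, then
\begin{equation}\label{eq:qtd}
\theta^{(t+1)}(s,i)=\theta^{(t)}(s,i)+\alpha_t\Bigl(\tau_i-\frac1m\sum_{j=1}^m
\ind\bigl\{r_s+\gamma\theta^{(t)}(s'_s,j)<\theta^{(t)}(s,i)\bigr\}\Bigr).
\end{equation}
We write $\cF_t$ for the history up to time $t$, and $A_{u,v}=\sum_{t=u}^{v-1}\alpha_t$.

\subsection{Regularity assumptions}

\begin{assumption}[Reward densities]\label{ass:density}
There are $C_0\ge1$ and $L\ge0$ such that each $F_{s,a}$ has a density $p_{s,a}$ which, on $(0,1)$, is $L$-Lipschitz and takes values in $(0,C_0]$. We set $p_{s,a}=0$ outside $(0,1)$. In addition, one of the following holds.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
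\item The densities have a common positive lower bound on $(0,1)$.
\item The densities are $L$-Lipschitz on $\mathbb{R}$. For some $\kappa_0\in(0,1/2]$, they are nondecreasing on $(0,\kappa_0)$ and nonincreasing on $(1-\kappa_0,1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Boundary margin]\label{ass:margin}
Let $\Delta_m$ be the least distance from $\theta_m(s,i)-\gamma\theta_m(s',j)$ to $\{0,1\}$, taken over all $i,j\in[m]$ and all $s,s'$ with $\sum_a\pi(a\mid s)P(s'\mid s,a)>0$. Then $\Delta_m>0$ for every $m$.
\end{assumption}

\section{Main Results}\label{sec:results}

Following \cite{clpz}, define
\begin{equation}\label{eq:cM}
\cM=\inf_{\substack{m\ge1,\ s\in\cS,\ i\in[m]\\ 0<|y|\le(1-\gamma)^{-1}}}
\frac{|H_{s,\theta_m}(\theta_m(s,i)+y)-\tau_i|}{\tau_i(1-\tau_i)|y|}.
\end{equation}
The two assumptions imply $\cM>0$ \cite[Lemma~B.1]{cpz}. This fact only ensures that the statements are not vacuous, because the burn-in conditions here and in \cite{clpz} already require $\cM>0$. Put
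\[
\kappa=\cM(1-\gamma),\qquad \mu=\frac{\kappa}{4m},\qquad
L_h=\frac{L(1+\gamma)^2}{2},\qquad R=\frac{1+\alpha_0}{1-\gamma}.
\]
The local radius of \cite{clpz} is
\begin{equation}\label{eq:rout}
\rout=\min\Bigl\{\frac{\Delta_m}{2(1+\gamma)},\ \frac{1}{8mC_0(1+\gamma)},\ \frac{\mu}{16L_h}\Bigr\},
\end{equation}
where the first entry is omitted under Assumption~\ref{ass:density}(ii), and $\mu/L_h=\infty$ if $L=0$.

\begin{theorem}[Last-iterate bound]\label{thm:main}
Let Assumptions~\ref{ass:density} and~\ref{ass:margin} hold, let $\theta^{(0)}\in[0,(1-\gamma)^{-1}]^{\cS\times[m]}$, and let $\alpha_0C_0\le1$. For $\delta\in(0,1)$ and integers $0\le u<v\le T$, set
\[
\ell=\log\frac{4|\cS|mT}{\delta},\qquad b=2\sqrt{\frac{\alpha_u\ell}{\kappa}}.
\]
Suppose that
\begin{subequations}
\begin{align}
\tfrac{15}{32}\,\mu\,\rout A_{u,v}&\ge R-\rout/2, &&\text{(Descent)}\label{eq:descent}\\
b&\le \rout/16. &&\text{(Small noise)}\label{eq:small}
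\end{align}
\end{subequations}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{\theta^{(T)}-\theta_m}\le\frac{\rout}{2}\exp\Bigl\{-\frac{15}{16}\mu A_{v,T}\Bigr\}+\frac{31}{30}\,b.
\end{equation}
\end{theorem}

Condition \eqref{eq:descent} gives a deterministic barrier enough time to fall from the a priori error bound $R$ to $\rout/2$. Condition \eqref{eq:small} keeps the auxiliary noise within the range of the linearization. The main theorem of \cite{clpz} is the following special case.

\begin{corollary}[Theorem~3.1 of Cheng, Li, Peng and Zhang]\label{cor:clpz}
Keep the hypotheses in the first sentence of Theorem~\ref{thm:main}. Let $\delta\in(0,1)$, $T\ge8$, $u=\lfloor T/4\rfloor$, $v=\lfloor T/2\rfloor$ and $V=\sum_{t=u}^{v-1}\alpha_t^2$. Define
\begin{gather*}
c_{\mathrm g}=\frac{\kappa\tau_1(1-\tau_1)\rout}{8},\qquad
\beta=\frac{4}{(1-\gamma)\rout}\log\frac{2|\cS|m(1+2c_{\mathrm g})}{c_{\mathrm g}},\\
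D_{\mathrm g}=R-\frac{\rout}{2}+\frac{\log(2|\cS|m)}{\beta},\qquad
\ell_T=\log\frac{8|\cS|mT^2}{\delta},\qquad
b_T=2\sqrt{\frac{\alpha_u\ell_T}{\kappa}}+\frac{\alpha_u\ell_T}{3}.
\end{gather*}
If
\begin{equation}\label{eq:old}
c_{\mathrm g}A_{u,v}\ge D_{\mathrm g}+\frac\beta2V+\sqrt{2V\log\frac2\delta}
\qquad\text{and}\qquad
b_T\le\min\Bigl\{\frac{\rout}{16},\frac{\mu}{64L_h}\Bigr\},
\end{equation}
then, with probability at least $1-\delta$,
\[
\norm{\theta^{(T)}-\theta_m}\le\frac{\rout}{2}
\exp\Bigl\{-\frac{15\cM(1-\gamma)}{64m}A_{v,T}\Bigr\}+\frac{31}{30}\,b_T.
\]
\end{corollary}

The next corollary makes the two conditions of Theorem~\ref{thm:main} explicit for standard schedules. The case $a=0$ is a constant step size.

\begin{corollary}[Constant and polynomial schedules]\label{cor:poly}
Keep the hypotheses in the first sentence of Theorem~\ref{thm:main}, and let $\alpha_t=c(t+1)^{-a}$ with $0\le a<1$. If $\delta\in(0,1)$, $T\ge8$,
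\[
T^{1-a}\ge\frac{18R}{c\mu\rout}\qquad\text{and}\qquad T^a\ge\frac{4096\,c\,\ell}{\kappa\rout^2},
\]
then, with probability at least $1-\delta$,
\[
\norm{\theta^{(T)}-\theta_m}\le\frac{\rout}{2}\exp\Bigl\{-\frac{15}{32}\mu cT^{1-a}\Bigr\}
+\frac{62}{15}\sqrt{\frac{c\,\ell}{\kappa T^a}}.
\]
\end{corollary}

Fix the model, $c$ and $a\in(0,1)$. Under Assumption~\ref{ass:density}(ii), or whenever $\Delta_m\gtrsim1/m$, both $\mu$ and $\rout$ are of order $1/m$. The burn-in in Corollary~\ref{cor:poly} is then $\widetilde O(\max\{m^{2/(1-a)},m^{2/a}\})$, compared with $\widetilde O(\max\{m^{2/(1-a)},m^{3/a},m^4\})$ in \cite{clpz}. At $a=1/2$ it falls from $m^6$ to $m^4$. The harmonic schedule is treated in \cite[Corollary~3.3]{clpz} by an argument separate from their Theorem~3.1, and we do not revisit it.

\section{Proof of the Main Theorem}\label{sec:proof}

Write $q=(s,i)$ for a coordinate and $e^{(t)}=\theta^{(t)}-\theta_m$ for the error. Recursion \eqref{eq:qtd} reads
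\[
e^{(t+1)}=e^{(t)}-\alpha_t\widehat h^{(t+1)}(e^{(t)}),
\]
where the sampled field is
\[
\widehat h^{(t+1)}_q(x)=\frac1m\sum_{j=1}^m\ind\bigl\{r_s<\theta_m(q)-\gamma\theta_m(s'_s,j)
+x_q-\gamma x_{(s'_s,j)}\bigr\}-\tau_i .
\]
Let $h(x)=\E\,\widehat h^{(t+1)}(x)$ for deterministic $x$. The formula shows that every realization of the field has two properties.
\begin{enumerate}[leftmargin=*,label=(P\arabic*)]
\item The values of $\widehat h^{(t+1)}_q$ lie in a fixed interval of length one.
\item If $x_q-\gamma x_{q'}\ge z_q-\gamma z_{q'}$ for all $q'$, then $\widehat h^{(t+1)}_q(x)\ge\widehat h^{(t+1)}_q(z)$.
\end{enumerate}
The remaining facts about the model are collected in one lemma. Appendix~\ref{app:basic} proves it by direct computation.

\begin{lemma}[Basic estimates]\label{lem:basic}
We have $\cM\rout\le1/2$, and $\norm{e^{(t)}}\le R$ for all $t$. There is a matrix $G$, with row sums $g_q\ge\mu$, such that $I-\alpha_tG\ge0$ for all $t$ and, whenever $\norm{x}\le\rout$,
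\begin{equation}\label{eq:local}
\norm{h(x)-Gx}\le\frac{\mu\norm{x}^2}{16\rout},\qquad
\operatorname{Var}\bigl(\widehat h^{(t+1)}_q(x)\bigr)\le\frac{3g_q}{2\kappa}.
\end{equation}
\end{lemma}

The row sums of $I-\alpha_tG$ are nonnegative, so $\alpha_t\mu\le\alpha_tg_q\le1$.

\subsection{A barrier can be updated from a lower point}

The map $x\mapsto x-\alpha_t\widehat h^{(t+1)}(x)$ has jumps and does not preserve order. Order is restored if the upper point evaluates the field after a downward shift.

\begin{lemma}[Pathwise comparison]\label{lem:comparison}
Let $x\le y$, and let $z=y-k\one$ with $(1-\gamma)k\ge\alpha_t$. For every realization of the sample,
\[
x-\alpha_t\widehat h^{(t+1)}(x)\le y-\alpha_t\widehat h^{(t+1)}(z).
\]
\end{lemma}

\begin{proof}
Fix $q$. If $x_q\le y_q-\alpha_t$, the inequality in coordinate $q$ follows from (P1). Otherwise, for every $q'$,
\[
x_q-\gamma x_{q'}\ge y_q-\gamma y_{q'}-\alpha_t\ge z_q-\gamma z_{q'},
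\]
and it follows from (P2) and $x_q\le y_q$.
\end{proof}

There is no upper limit on $k$. However high the barrier $y$ has been lifted along $\one$, we can take the lift away before evaluating the field.

\subsection{The linear noise process stays small}

Row $q$ of $I-\alpha_tG$ loses mass $\alpha_tg_q$, and the variance bound in \eqref{eq:local} is also proportional to $g_q$. In an exponential moment these two effects cancel at every step.

\begin{lemma}[Linear noise]\label{lem:noise}
For $t\ge u$, let $\xi^{(t+1)}$ be $\cF_{t+1}$-measurable, with
\[
\E[\xi^{(t+1)}\mid\cF_t]=0,\qquad \norm{\xi^{(t+1)}}\le1,\qquad
\E\bigl[(\xi_q^{(t+1)})^2\mid\cF_t\bigr]\le\frac{3g_q}{2\kappa}\quad\text{for all }q.
\]
Define
\begin{equation}\label{eq:w}
w^{(u)}=0,\qquad w^{(t+1)}=(I-\alpha_tG)w^{(t)}-\alpha_t\xi^{(t+1)}.
\end{equation}
If $0<\kappa b\le1/2$, then $\mathbb{P}(|w_q^{(t)}|>b)\le2\exp\{-\kappa b^2/(4\alpha_u)\}$ for all $q$ and all $t\ge u$.
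\end{lemma}

\begin{proof}
Let $\lambda=\pm\kappa b/(2\alpha_u)$ and $K=\exp\{\lambda^2\alpha_u/\kappa\}=\exp\{\kappa b^2/(4\alpha_u)\}$. We show by induction on $t$ that $\E\exp\{\lambda w_q^{(t)}\}\le K$ for all $q$. This holds at $t=u$.

We have $|\lambda|\alpha_t\le1/4$, and $\exp(x)\le1+x+\frac23x^2$ for $|x|\le1/4$. Since $\alpha_t\le\alpha_u$,
\[
\E\bigl[\exp\{-\lambda\alpha_t\xi_q^{(t+1)}\}\mid\cF_t\bigr]
\le1+\frac{\lambda^2\alpha_t^2g_q}{\kappa}\le K^{\alpha_tg_q}.
\]
The entries $M_{qq'}$ of row $q$ of $I-\alpha_tG$ are nonnegative and sum to $1-\alpha_tg_q\le1$. Conditioning on $\cF_t$ and then applying H\"older's inequality gives
\[
\E\exp\{\lambda w_q^{(t+1)}\}
\le K^{\alpha_tg_q}\prod_{q'}\bigl(\E\exp\{\lambda w_{q'}^{(t)}\}\bigr)^{M_{qq'}}
\le K^{\alpha_tg_q}K^{1-\alpha_tg_q}=K.
\]
By Markov's inequality, each of the two tails has probability at most $K\exp\{-|\lambda|b\}=K^{-1}$.
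\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

Put $\varepsilon=b/60$. Condition \eqref{eq:small} and Lemma~\ref{lem:basic} give $\varepsilon\le\rout/960$ and $\kappa b\le\cM b\le1/32$. Since $\ell\ge1$, for all $t\ge u$,
\begin{equation}\label{eq:slack}
\alpha_t\le\frac{\kappa b^2}{4}\le\frac{(1-\gamma)b}{128}\le(1-\gamma)\varepsilon .
\end{equation}

\paragraph{The barrier.}
Define a deterministic, positive, decreasing sequence by
\[
\rho_u=R,\qquad \rho_{t+1}=\rho_t-\tfrac{15}{16}\mu\alpha_t\bar\rho_t,
\qquad\text{where }\bar\rho_t=\min\{\rho_t,\rout/2\}.
\]
If $\rho_v>\rout/2$, then $\rho_v=R-\frac{15}{32}\mu\rout A_{u,v}$, which contradicts \eqref{eq:descent}. Hence $\bar\rho_t=\rho_t$ for $t\ge v$, and
\begin{equation}\label{eq:rho}
\rho_T\le\frac{\rout}{2}\exp\Bigl\{-\frac{15}{16}\mu A_{v,T}\Bigr\}.
\end{equation}
Let $w^{(t)}$ follow \eqref{eq:w}, with the barrier $y^{(t)}$, the evaluation point $z^{(t)}$ and the noise defined recursively by
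\begin{gather*}
y^{(t)}=w^{(t)}+(\rho_t+2\varepsilon)\one,\qquad
z^{(t)}=w^{(t)}+(\bar\rho_t+\varepsilon)\one,\\
\xi^{(t+1)}=\ind\{\norm{w^{(t)}}\le b\}\,\bigl(\widehat h^{(t+1)}(z^{(t)})-h(z^{(t)})\bigr).
\end{gather*}
The vectors $w^{(t)}$ and $z^{(t)}$ are $\cF_t$-measurable, and the field $\widehat h^{(t+1)}$ is independent of $\cF_t$. When $\norm{w^{(t)}}\le b$, we have $\norm{z^{(t)}}\le\bar\rho_t+61\varepsilon\le\rout$. By (P1) and \eqref{eq:local}, Lemma~\ref{lem:noise} therefore applies. A union bound shows that the event
\[
\mathcal E=\{\norm{w^{(t)}}\le b\ \text{ for all }u\le t\le T\}
\]
fails with probability at most $2|\cS|mT\exp(-\ell)=\delta/2$.

\paragraph{The error stays below the barrier.}
Work on $\mathcal E$, and let $u\le t<T$. Since $\bar\rho_t\le\rout/2$ and $61^2\le8\cdot960$,
\[
\frac{\norm{z^{(t)}}^2}{16\rout}\le\frac{\bar\rho_t^{\,2}+61^2\varepsilon^2}{8\rout}
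\le\frac{\bar\rho_t}{16}+\varepsilon .
\]
Also $Gz^{(t)}\ge Gw^{(t)}+\mu(\bar\rho_t+\varepsilon)\one$, because $G\one\ge\mu\one$. The first bound in \eqref{eq:local} now yields
\begin{equation}\label{eq:drift}
h(z^{(t)})\ge Gw^{(t)}+\tfrac{15}{16}\mu\bar\rho_t\one .
\end{equation}

We claim that $e^{(t)}\le y^{(t)}$ for $u\le t\le T$. At $t=u$ this follows from $\norm{e^{(u)}}\le R$. Suppose that it holds at some $t<T$. We have $z^{(t)}=y^{(t)}-k\one$ with $k=\rho_t-\bar\rho_t+\varepsilon\ge\varepsilon$, so \eqref{eq:slack} allows us to use Lemma~\ref{lem:comparison}. Together with \eqref{eq:drift}, it gives
\begin{align*}
e^{(t+1)}&\le y^{(t)}-\alpha_t\bigl(h(z^{(t)})+\xi^{(t+1)}\bigr)\\
&\le(I-\alpha_tG)w^{(t)}-\alpha_t\xi^{(t+1)}
+\bigl(\rho_t-\tfrac{15}{16}\mu\alpha_t\bar\rho_t+2\varepsilon\bigr)\one
=y^{(t+1)}.
\end{align*}
This proves the claim. Hence, with probability at least $1-\delta/2$,
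\[
e^{(T)}\le(\rho_T+b+2\varepsilon)\one=\bigl(\rho_T+\tfrac{31}{30}b\bigr)\one .
\]

\paragraph{The lower bound.}
The sequence $-e^{(t)}$ obeys the same recursion with the field $x\mapsto-\widehat h^{(t+1)}(-x)$. This field satisfies (P1), (P2) and \eqref{eq:local}, with the same matrix $G$. The argument above thus gives the same upper bound for $-e^{(T)}$, again with probability at least $1-\delta/2$. The two bounds and \eqref{eq:rho} prove \eqref{eq:main}.\qed

\section{Conclusion}

The global last-iterate bound for synchronous QTD follows from local estimates and the monotonicity of a single sampled update. Because the comparison holds on each sample path, the larger noise far from the target never has to be estimated. This is why the squared step sizes disappear from the burn-in. The constant $\cM$ enters only through the lower bound \eqref{eq:d} on the densities at the target quantiles, so no global growth condition on the distribution functions is used.

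\begin{thebibliography}{99}

\bibitem{bdr}
M.~G. Bellemare, W.~Dabney and M.~Rowland.
\emph{Distributional Reinforcement Learning}. MIT Press, 2023.

\bibitem{chandak}
S.~Chandak.
Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach.
arXiv:2607.17595, 2026.

\bibitem{clpz}
Z.~Cheng, X.~Li, Y.~Peng and Z.~Zhang.
A finite-sample analysis of quantile temporal-difference learning.
arXiv:2608.27313, 2026.

\bibitem{sequel}
Z.~Cheng, X.~Li, Y.~Peng and Z.~Zhang.
Is quantile temporal-difference learning minimax optimal in Wasserstein distances?
arXiv:2612.42101, 2026.

\bibitem{cpz}
Z.~Cheng, Y.~Peng and Z.~Zhang.
Statistical efficiency and inference of quantile distributional reinforcement learning.
arXiv:2607.08444, 2026.

\bibitem{dabney}
W.~Dabney, M.~Rowland, M.~G. Bellemare and R.~Munos.
Distributional reinforcement learning with quantile regression.
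In \emph{AAAI Conference on Artificial Intelligence}, 2018.

\bibitem{hw}
P.~Hitczenko and J.~Weso{\l}owski.
Perpetuities with thin tails revisited.
arXiv:0912.1694, 2009.

\bibitem{rowland}
M.~Rowland, R.~Munos, M.~G. Azar, Y.~Tang, G.~Ostrovski, A.~Harutyunyan, K.~Tuyls, M.~G. Bellemare and W.~Dabney.
An analysis of quantile temporal-difference learning.
\emph{Journal of Machine Learning Research}, 25(163):1--47, 2024.

\bibitem{tsitsiklis}
J.~N. Tsitsiklis.
Asynchronous stochastic approximation and $Q$-learning.
\emph{Machine Learning}, 16:185--202, 1994.

\bibitem{wainwright}
M.~J. Wainwright.
Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for $Q$-learning.
arXiv:1905.06265, 2019.

\end{thebibliography}

\appendix

\section{Proofs for Sections~\ref{sec:results} and~\ref{sec:proof}}

\subsection{Proof of Lemma~\ref{lem:basic}: Basic estimates}\label{app:basic}

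\paragraph{Boundedness.}
Let $J=[-\alpha_0/(1-\gamma),\,R]$. If all coordinates of $\theta^{(t)}$ lie in $J$, then all sampled targets lie in $[0,1]+\gamma J$. This interval is $J$ shortened by $\alpha_0$ at each end. Every coordinate moves by at most $\alpha_0$, and a coordinate outside the shorter interval moves towards it. By induction, all coordinates stay in $J$. The coordinates of $\theta_m$ lie in $[0,(1-\gamma)^{-1}]$, so $\norm{e^{(t)}}\le R$.

\paragraph{Linearization.}
Fix $q=(s,i)$. Draw $(a,s')$ as in a transition from $s$, and draw $j$ independently and uniformly from $[m]$. Put $q'=(s',j)$ and $\zeta=\theta_m(q)-\gamma\theta_m(q')$. Since $H_{s,\theta_m}$ is continuous, $\tau_i=H_{s,\theta_m}(\theta_m(q))=\E F_{s,a}(\zeta)$. Therefore
\begin{equation}\label{eq:mean}
h_q(x)=\E\bigl[F_{s,a}(\zeta+x_q-\gamma x_{q'})-F_{s,a}(\zeta)\bigr].
\end{equation}
Define
\[
(Gx)_q=\E\bigl[p_{s,a}(\zeta)(x_q-\gamma x_{q'})\bigr],\qquad d_q=\E\,p_{s,a}(\zeta)\le C_0 .
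\]
Then $g_q=(1-\gamma)d_q$. Also $I-\alpha_tG\ge0$, because $\alpha_td_q\le1$.

The density $p_{s,a}$ is $L$-Lipschitz within distance $(1+\gamma)\rout$ of $\zeta$. Indeed, in case (i) this interval avoids $\{0,1\}$ by \eqref{eq:rout}, and in case (ii) the density is $L$-Lipschitz on $\mathbb{R}$. Thus
\begin{equation}\label{eq:taylor}
|F_{s,a}(\zeta+y)-F_{s,a}(\zeta)-p_{s,a}(\zeta)y|\le Ly^2/2
\qquad\text{for }|y|\le(1+\gamma)\rout .
\end{equation}
For $\norm{x}\le\rout$, take $y=x_q-\gamma x_{q'}$ and average to get $\norm{h(x)-Gx}\le L_h\norm{x}^2$. Since $L_h\le\mu/(16\rout)$, this is the first bound in \eqref{eq:local}.

By \eqref{eq:taylor}, $d_q$ is the derivative of $H_{s,\theta_m}$ at $\theta_m(q)$. Letting $y\to0$ in \eqref{eq:cM}, and using $\tau_i(1-\tau_i)\ge1/(4m)$, we obtain
\begin{equation}\label{eq:d}
d_q\ge\cM\tau_i(1-\tau_i)\ge\frac{\cM}{4m}.
\end{equation}
Hence $g_q\ge\mu$ and $\cM\rout\le4mC_0\rout\le1/2$.

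\paragraph{Variance.}
Let $\norm{x}\le\rout$. By \eqref{eq:mean} and \eqref{eq:rout},
\[
|h_q(x)|\le C_0(1+\gamma)\rout\le\frac1{8m}\le\frac12\tau_i(1-\tau_i).
\]
The variable $\widehat h_q^{(t+1)}(x)+\tau_i$ takes values in $[0,1]$ and has mean $\tau_i+h_q(x)$. Its variance is therefore at most
\[
\bigl(\tau_i+h_q(x)\bigr)\bigl(1-\tau_i-h_q(x)\bigr)
\le\tau_i(1-\tau_i)+|h_q(x)|
\le\frac32\tau_i(1-\tau_i)\le\frac{3g_q}{2\kappa},
\]
where the last step uses \eqref{eq:d}.\qed

\subsection{Proofs for Section~\ref{sec:results}}

\begin{proof}[Proof of Corollary~\ref{cor:clpz}]
Since $\tau_1(1-\tau_1)\le1/(2m)$, we have $c_{\mathrm g}\le\mu\rout/4$. Since $\beta>0$, the first condition in \eqref{eq:old} gives
\[
\tfrac{15}{32}\mu\rout A_{u,v}\ge c_{\mathrm g}A_{u,v}\ge D_{\mathrm g}\ge R-\rout/2,
\]
which is \eqref{eq:descent}. Since $\ell\le\ell_T$, the second condition gives $b\le b_T\le\rout/16$, so \eqref{eq:small} holds. The result follows from \eqref{eq:main}, because $b\le b_T$ and $15\mu/16=15\cM(1-\gamma)/(64m)$.
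\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Take $u=\lfloor T/4\rfloor$ and $v=\lfloor T/2\rfloor$. Then $u+1\ge T/4$, $v-u\ge T/8$ and $T-v\ge T/2$. Also $\alpha_t\ge cT^{-a}$ for $t<T$. Hence
\[
b\le4\sqrt{\frac{c\,\ell}{\kappa T^a}},\qquad
A_{u,v}\ge\frac{cT^{1-a}}{8},\qquad
A_{v,T}\ge\frac{cT^{1-a}}{2}.
\]
The two conditions on $T$ now imply \eqref{eq:descent} and \eqref{eq:small}, and substitution in \eqref{eq:main} gives the bound.
\end{proof}

\end{document}
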